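# On the Minimax Regret of Bandwidth Selectors over Normal Variance Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Root-$n$ plug-in bandwidth selectors are often assessed at normal mixtures by their regret, the expected relative excess of the mean integrated squared error over its minimum. We determine how small the regret can be made uniformly, for the normal kernel and univariate mixtures of normal densities with mean zero. The minimax regret has exact order $n^{-1}$ for one component and $n^{-1/5}$ for two. It has exact order $n^{-1/6}$ for three or more components, and for the class of all square integrable variance mixtures. Unbiased cross-validation attains the last order. So does any selector after a simple cross-validatory check. At a fixed density with square integrable second derivative, a root-$n$ selector passes this check with probability tending to one. No selector attains both the order for two components and the order for three.

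## 1. Introduction

At a fixed smooth density, the first-order theory of bandwidth selection is well understood. Song, Seog and Cho (1991), and independently Hall, Sheather, Jones and Marron (1991), modified the plug-in rule of Park and Marron (1990) so that it estimates $h_{MISE}$ with relative error $n^{-1/2}$. Hall and Marron (1991) showed that this rate cannot be improved, and Fan and Marron (1992) found the best constant.

Song, Seog and Cho supported their selectors by simulating

$$P=E\{MISE(\hat h)/MISE(h_{MISE})\}-1$$

at four normal mixtures, one of them a variance mixture. A relative error of $n^{-1/2}$ suggests that $P$ has order $n^{-1}$. We ask how much of this can be guaranteed over variance mixtures as a family.

For the normal kernel and mixtures with mean zero, the best guarantee is $n^{-1/5}$ with two components and $n^{-1/6}$ with three. It gets no worse with any further number of components. The slow order $n^{-1/6}$ arises because a narrow component with weight of order $n^{-1/2}$ can cancel the variance term in the slope of the MISE. The MISE is then almost flat, and an undetectable third component decides where its minimum lies. We also show that a plug-in selector can be given the optimal guarantee without changing its root-$n$ limit law.

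The closest lower bound known to us is that of Hall and Marron (1991). They showed that the relative error $n^{-1/10}$, which corresponds to a regret of $n^{-1/5}$, cannot be improved over a nonparametric class of twice differentiable densities. Our bound $n^{-1/6}$ is larger, and it holds in a finite-dimensional family of analytic densities.

Asymptotic optimality of cross-validation goes back to Stone (1984). Oracle inequalities for projection estimators are given by Celisse (2014) and Arlot and Lerasle (2016). Loader (1999) argued that plug-in rules depend heavily on their pilot bandwidths and can miss fine structure. Our results give a minimax form to that criticism. We use the exact MISE formula of Marron and Wand (1992), Hoeffding's decomposition, and Le Cam's two-point method.

Section 2 introduces the regret and the exact slope of the MISE. The main results are stated and proved in Section 3. Section 4 constructs the selector needed for two components.

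## 2. Regret and Exact MISE

### 2-1. Formulation and Notations

Let $X_1,\dots,X_n$ be independent with square integrable density $f$ and characteristic function $\varphi$. Write $R(g)=\int g^2$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\phi=\phi_1$ and $\kappa=R(\phi)$.

The letters $c,C$ denote positive constants, and $a\asymp b$ means $ca\le b\le Ca$. Unless stated otherwise, constants do not depend on $n$, $f$ or the bandwidth. Assertions are made for $n\ge n_0$, where $n_0$ does not depend on $f$.

The estimator $n^{-1}\sum\phi_h(\cdot-X_i)$ has MISE

$$M(h)=B(h)+\frac1{2\pi n}\int e^{-h^2t^2}(1-|\varphi(t)|^2)\,dt,\qquad B(h)=\frac1{2\pi}\int(1-e^{-h^2t^2/2})^2|\varphi(t)|^2dt .$$

The function $B$ is nondecreasing and at most $R(f)$. The combined integrand is at least $\min\{n^{-1}e^{-h^2t^2},(1-e^{-h^2t^2/2})^2\}$. Rescaling $t$ and using monotone convergence, we get

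$$\frac{3\kappa}{4nh}\le M(h)\le\frac{\kappa}{nh}+B(h).\tag{2.1}$$

Let $h_*=h_{MISE}$ minimize $M$, and put $M_*=M(h_*)$ and $r(h)=M(h)/M_*-1$.

**Definition 2.1.** (1) A *selector* is a positive measurable function $\hat h$ of the sample. Its *regret* is $P_n(\hat h,f)=E_f\,r(\hat h)$. The *minimax regret* of a class $\mathcal G$ is $\rho_n(\mathcal G)=\inf_{\hat h}\sup_{f\in\mathcal G}P_n(\hat h,f)$.

(2) $\mathcal V$ is the class of square integrable densities $f=\int\phi_\sigma\,dQ(\sigma)$, with $Q$ a distribution on $(0,\infty)$. $\mathcal V_k$ is the subclass in which $Q$ is supported on at most $k$ points.

The class $\mathcal V$ contains the Student, Laplace and logistic densities (Andrews and Mallows (1974)).

The unbiased cross-validation criterion of Rudemo (1982) and Bowman (1984) is

$$UCV(h)=\frac{\kappa}{nh}+\frac1{n(n-1)}\sum_{i\ne j}\{(1-n^{-1})\phi_{\sqrt2h}-2\phi_h\}(X_i-X_j).$$

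Its mean is $M(h)-R(f)$. Both $M$ and, almost surely, $UCV$ diverge at zero and approach their limits at infinity from below, so their minima are attained. Let $\hat h_{UCV}$ be the largest global minimizer of $UCV$ on $(0,\infty)$.

Put $W=2\kappa^{-1}\{(1-n^{-1})\phi_{\sqrt2}''-\phi''\}$, whose Fourier transform is

$$\mathcal FW(t)=2\kappa^{-1}t^2\{e^{-t^2/2}-(1-n^{-1})e^{-t^2}\}\ge0 .$$

Differentiation gives $UCV'(u)=\kappa\{\hat S(u)-1\}/(nu^2)$ and $M'(u)=\kappa\{S(u)-1\}/(nu^2)$, where

$$\hat S(u)=\frac1{n-1}\sum_{i\ne j}W\Big(\frac{X_i-X_j}u\Big),\qquad S(u)=E\hat S(u)=\frac n{2\pi}\int\mathcal FW(t)\,|\varphi(t/u)|^2dt.\tag{2.2}$$

We use the notations

$$\xi=\hat S-S,\qquad s(u)=uS'(u),\qquad A(u)=nuM_*/\kappa,\qquad J=\{u:|S(u)-1|\le1/2\}.$$

Then

$$r(h)=\int_{h_*}^h\frac{S(u)-1}{A(u)}\,\frac{du}u .\tag{2.3}$$

### 2-2. Variance Mixtures

Let $f\in\mathcal V$. Let $\nu$ be the law of $\tau=\{(\sigma_1^2+\sigma_2^2)/2\}^{1/2}$, where $\sigma_1,\sigma_2$ are independent with law $Q$. Then $|\varphi(t)|^2=\int e^{-\tau^2t^2}d\nu$, and hence

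$$S(u)=\int G_n(u/\tau)\,d\nu,\qquad G_n(x)=nG(x)+x^3(1+x^2)^{-3/2},$$

$$G(x)=x^3\{(1+x^2/2)^{-3/2}-(1+x^2)^{-3/2}\}=\tfrac32x^5\int_{1/2}^1(1+ax^2)^{-5/2}da .$$

We have $G'(x)=3x^2\{(1+x^2/2)^{-5/2}-(1+x^2)^{-5/2}\}>0$. Also $G(x)=\frac34x^5+O(x^7)$ at zero and $G(x)=\gamma-O(x^{-2})$ at infinity, where $\gamma=2\sqrt2-1$. Moreover,

$$G_n(x)\asymp n\min(x^5,1)+\min(x^3,1),\qquad xG_n'(x)\asymp n\min(x^5,x^{-2})+\min(x^3,x^{-2}).\tag{2.4}$$

Thus $S$ is strictly increasing, and $h_*$ is the only root of $S=1$. Three further consequences will be used.

- We have $s\le5S$, because $G_n(x)/x^5$ decreases.
- We have $s(u)\asymp s(u')$ when $1/2\le u/u'\le2$.
- The values $\tau\ge u$ contribute to $s(u)$ at least $c$ times what they contribute to $S(u)$.

Now let $f=(1-w)\phi_\lambda+w\phi_\sigma$ and $\ell=\lambda n^{-1/5}$. If $\sqrt n\,w$ and $u/\ell$ are bounded, the expansions above give

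$$S(u)=nw^2G(u/\sigma)+\tfrac34(u/\ell)^5+O(n^{-2/5}).\tag{2.5}$$

When $\gamma nw^2$ is close to one, $S$ stays close to one throughout $\sigma\ll u\ll\ell$. This is the flatness mentioned in Section 1.

## 3. The Minimax Regret

### 3-1. The Main Results

**Theorem 3.1.** For the normal kernel,

$$\rho_n(\mathcal V_1)\asymp n^{-1},\qquad\rho_n(\mathcal V_2)\asymp n^{-1/5},\qquad\rho_n(\mathcal V_k)\asymp\rho_n(\mathcal V)\asymp n^{-1/6}\quad(k\ge3).$$

Given any selector $\hat h$, define its *checked version* by

$$\tilde h=\begin{cases}\hat h,&\text{if }UCV(\hat h)\le UCV(\hat h_{UCV})+n^{-7/6}/\hat h,\\ \hat h_{UCV},&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** (1) For every selector $\hat h$, we have $\sup_{f\in\mathcal V}P_n(\tilde h,f)\le Cn^{-1/6}$. In particular, this bound holds for $\hat h_{UCV}$.

(2) Let $f$ be any fixed density, not necessarily in $\mathcal V$, with a square integrable second derivative. If $\hat h/h_{MISE}-1=O_p(n^{-1/2})$, then $\Pr(\tilde h=\hat h)\to1$.

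**Theorem 3.3.** For each $C_0>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\sup_{\mathcal V_3}P_n(\hat h,f)\le C_0n^{-1/6}$, then $\sup_{\mathcal V_2}P_n(\hat h,f)\ge cn^{-1/6}$.

**Remark 3.1.** By Theorem 3.2, the checked selectors of Song, Seog and Cho keep their root-$n$ limit law wherever they have one. By Theorem 3.1, their worst regret over $\mathcal V$ then has the best possible order. By Theorem 3.3, this order is already reached on $\mathcal V_2$, both for them and for cross-validation.

**Remark 3.2.** The check cannot be omitted. Take their functional estimators in the form $R(\hat f_a^{(m)})$, and let their scale estimate $\hat\lambda$ be the standard deviation or the interquartile range. For a pilot kernel $U$ we have $0\le R(\hat f_a^{(m)})\le a^{-2m-1}R(U^{(m)})$. Hence both of their selectors are at least $c_n\hat\lambda$, with $c_n>0$ nonrandom.

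Let $f=0.9\phi+0.1\phi_\sigma$, and let $\sigma\to0$ with $n$ fixed. Eventually $\hat h\ge\sigma$ with probability at least $1/2$, and on this event $M(\hat h)\ge B(\sigma)\ge c/\sigma$. On the other hand, $M_*\le M(\sigma n^{-1/5})\le Cn^{-4/5}/\sigma$. So the worst regret of the unchecked selectors over $\mathcal V_2$ is at least $cn^{4/5}$.

**Remark 3.3.** The least favorable densities below depend on $n$ and converge uniformly to $\phi$, so there is no conflict with results for a fixed density. Since $UCV$ is translation invariant, its bound also holds when the common mean is unknown. The selector of Section 4 uses the fact that the mean is zero. We determine orders only, not limiting constants.

### 3-2. Proofs

Put $Y(x)=e^{-x^2/8}$, so that $|W|\le CY$, and define

$$p(u)=\sup_xE\,Y\{(x-X_1)/u\},\qquad\bar p(u)=E\,Y\{(X_1-X_2)/u\},\qquad v=\bar p+pS .$$

Then $\bar p\le p\le1$ and $\bar p(u)\le CuR(f)$. The function $p$ is nondecreasing. The function $p(u)/u$ is nonincreasing, being a multiple of $\|\phi_{2u}*f\|_\infty$. The first three lemmas hold for every square integrable density.

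**Lemma 3.1.** (a) $p\le C(S/n)^{1/5}$.

(b) $R(f)\le Cn^{4/5}M_*$.

(c) $v/(1+S)\le C\min(1,n^{-1/5}A)$, and $S+\bar p\le CA$ when $A\le1/2$.

**Proof of Lemma 3.1.** We have $\mathcal FW(t)\ge ct^4e^{-t^2}$. By Fourier inversion, (2.2) and the Cauchy–Schwarz inequality on $|t|>\epsilon$,

$$p(u)\le C\int e^{-2t^2}|\varphi(t/u)|\,dt\le C\epsilon+C(S/n)^{1/2}\epsilon^{-3/2}.$$

Taking $\epsilon=(S/n)^{1/5}$ proves (a).

Next, $\mathcal FW(t)\le C(1-e^{-t^2/2})^2+Cn^{-1}t^2e^{-t^2}$, so

$$S(u)\le CnuB(u)+C\min\{1,uR(f)\}.\tag{3.1}$$

Define $u_1$ by $A(u_1)=1/2$. By (2.1), $u_1\le h_*$, so $B(u)\le M_*$ for $u\le u_1$. Thus $S(u_1)\le C$ and $p(u_1)\le Cn^{-1/5}$. Part (b) follows from

$$R(f)\le2B(u_1)+2R(\phi_{u_1}*f)\le2M_*+Cp(u_1)/u_1 .$$

For $u\le u_1$, (b) and (3.1) give $\bar p\le Cn^{-1/5}A$ and $S\le CA$, while $p\le p(u_1)$. For $u\ge u_1$ we have $v/(1+S)\le p(u)\le\min\{1,\,p(u_1)u/u_1\}$. This proves (c). ∎

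**Lemma 3.2.** $E\xi^4\le Cv(1+S)(p+n^{-1})$.

**Proof of Lemma 3.2.** Rescale so that $u=1$, and put $g=W*f$. Write $W=\phi_{1/2}*b$. Since $|\mathcal Fb|^2=e^{t^2/4}(\mathcal FW)^2\le C\mathcal FW$, we have $R(b*f)\le CS/n$. Jensen's inequality gives $g^2\le\phi_{1/2}*(b*f)^2$. Hence

$$\sup g^2\le CS/n,\qquad Eg^2(X_1)\le CpS/n .$$

Hoeffding's decomposition is

$$\xi=2\sum_i\{g(X_i)-Eg(X_1)\}+\frac2{n-1}\sum_{i<j}H(X_i,X_j),$$

where $H$ is bounded and degenerate, and $EH^2\le C\bar p$. The first term has fourth moment at most $C(p^2S^2+pS^2/n)$.

In the fourth power of the second sum, a product has nonzero mean only if every index in it occurs at least twice. There are $O(n^4)$ such products with four distinct indices. By the Cauchy–Schwarz inequality each has mean at most $(EH^2)^2$. The other $O(n^3)$ products have mean at most $CEH^2$. So the second term has fourth moment at most $C(\bar p^2+\bar p/n)$. ∎

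**Lemma 3.3.**

$$\int_0^\infty E\{|\xi|-(1+S)/10\}_+\,\frac{du}{uA}\le Cn^{-2/5}\log n .$$

**Proof of Lemma 3.3.** We have $(x-b)_+\le x^4/b^3$ for $x,b>0$. By Lemmas 3.1 and 3.2, the expectation is therefore at most $Cn^{-1/5}\min(1,n^{-1/5}A)$. Since $du/u=dA/A$, the range $A\ge n^{-25}$ contributes at most $Cn^{-2/5}\log n$.

For $A<n^{-25}$ we have $S\le1/20$. Put $Y_e=Y\{(X_i-X_j)/u\}$ for each pair $e=\{i,j\}$, and let $N=\sum_eY_e$. Then $|\hat S|\le CN/n$. Because $0\le Y_e\le1$,

$$(|\xi|-1/10)_+\le(N-1)_+\le\sum_{e\ne e'}Y_eY_{e'} .$$

The mean of the right side is at most $n^4p\bar p$, which is at most $Cn^4A^{6/5}$ by Lemma 3.1. So this range contributes $O(n^{-1})$. ∎

The next lemma is the source of the exponent $1/6$. For a variance mixture, the MISE can be flat only if it is large compared with the variance term.

**Lemma 3.4.** If $f\in\mathcal V$ and $u\in J$, then

$$A\ge\tfrac14,\qquad A\ge cn\int_{\tau\le u}\frac u\tau\,d\nu,\qquad A^2s\ge c,\qquad p\le C\{(s/n)^{1/5}+n^{-1/2}\}.$$

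**Proof of Lemma 3.4.** Between $u$ and $h_*$ we have $|S-1|\le1/2$. So (2.3) and (2.1) give

$$M(u)-M_*\le\frac{\kappa}{2n\min(u,h_*)}\le\frac23M(u).$$

Thus $A(u)\ge nuM(u)/(3\kappa)\ge1/4$. The function $B(u)$ is the $\nu$-average of the corresponding quantities for the densities $\phi_\tau$, and these are at least $c/\tau$ when $\tau\le u$. This gives the second bound.

If the values $\tau\ge u$ contribute at least $1/4$ to $S(u)$, then $s\ge c$ and the third bound follows. Otherwise, by (2.4) and Hölder's inequality,

$$c\le n\nu(\tau<u)\le\Big(n\int_{\tau<u}\frac u\tau\,d\nu\Big)^{2/3}\Big(n\int_{\tau<u}\frac{\tau^2}{u^2}\,d\nu\Big)^{1/3}\le CA^{2/3}s^{1/3}.$$

Finally, $p(u)\le C\int\min(1,u/\sigma)\,dQ$. By (2.4), $Q((0,u])^2\le CS/n\le C/n$, and $Q((u,uz])^2\le Cz^5s/n$ for $z\ge1$. Therefore

$$\int_{\sigma>u}\frac u\sigma\,dQ=\int_1^\infty z^{-2}Q((u,uz])\,dz\le\int_1^\infty z^{-2}\min\{1,C(s/n)^{1/2}z^{5/2}\}\,dz\le C(s/n)^{1/5}.\qquad∎$$

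**Proof of Theorem 3.2.** (1) Put

$$Z=\int_0^\infty(2|\xi|-|S-1|)_+\,\frac{du}{uA},$$

and note that

$$UCV(h)-UCV(h_*)=M_*\int_{h_*}^h(S-1+\xi)\,\frac{du}{uA}.\tag{3.2}$$

Let $I$ be the interval between $h_*$ and $\tilde h$. Since $S$ is increasing, $r(\tilde h)=\int_I|S-1|\,du/(uA)$. By (2.1), the left side of (3.2) at $h=\tilde h$ is at most $Cn^{-1/6}M(\tilde h)$. Hence

$$r(\tilde h)\le\int_I|\xi|\,\frac{du}{uA}+Cn^{-1/6}\{1+r(\tilde h)\}.$$

Double this inequality and subtract the formula for $r(\tilde h)$. This gives $r(\tilde h)\le2Z+Cn^{-1/6}$. The same argument without the tolerance term gives

$$r(\hat h_{UCV})\le Z.\tag{3.3}$$

Outside $J$ we have $|S-1|\ge(1+S)/5$. By Lemma 3.3, that region contributes $O(n^{-2/5}\log n)$ to $EZ$.

On $J$, suppose that $p\le Cq$ with $q\ge n^{-1}$. Lemma 3.2 gives $E\xi^4\le Cq^2$, so

$$E(2|\xi|-|S-1|)_+\le C\min\{q^{1/2},\,q^2|S-1|^{-3}\}.\tag{3.4}$$

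For fixed $q$, the integral of the right side with respect to $S$ is at most $Cq$. Also $du/u=dS/s$. By Lemma 3.1(a) we may always take $q=n^{-1/5}$. Thus, for any square integrable $f$,

$$EZ\le Cn^{-1/5}\quad\text{if }A\ge c\text{ and }s\ge c\text{ on }J.\tag{3.5}$$

For general $f\in\mathcal V$, divide $J$ into the blocks $\{u\in J:2^j\le A(u)<2^{j+1}\}$, $j\ge-2$. On a nonempty block, $s\asymp s_j$ for some number $s_j$. By Lemma 3.4, $s_j\ge c4^{-j}$, and we may take $q=q_j=(s_j/n)^{1/5}+n^{-1/2}$. By (3.4), the block contributes at most

$$C2^{-j}\min(q_j^{1/2},\,q_j/s_j).$$

Put $\delta=n^{-1/9}$. If $s_j\le\delta$, then $q_j^{1/2}\le C\delta$ and $2^{-j}\le C\delta^{1/2}$. These blocks together contribute at most $C\delta^{3/2}=Cn^{-1/6}$.

If $s_j>\delta$, then $q_j/s_j\le Cn^{-1/5}s_j^{-4/5}$. These blocks contribute at most

$$Cn^{-1/5}\sum_j\min(2^{3j/5},\,2^{-j}\delta^{-4/5})\le Cn^{-1/5}\delta^{-3/10}=Cn^{-1/6}.$$

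Hence $EZ\le Cn^{-1/6}$, which proves (1).

(2) Constants may now depend on $f$. By (2.2) and dominated convergence, as $u\to0$ and uniformly in $n$,

$$S(u)=nu^5\{R(f'')/\kappa+o(1)\}+O(u),\qquad s(u)=nu^5\{5R(f'')/\kappa+o(1)\}+O(u).$$

Also $S(u)\ge cn$ for $u$ bounded away from zero. So for large $n$, $J$ is an interval on which $u\asymp n^{-1/5}$, $s\asymp1$ and $A\asymp1$. Moreover, $S(u)-1$ has the sign of $u-h_*$ everywhere. By (3.2) and (3.5),

$$UCV(h_*)-UCV(\hat h_{UCV})\le M_*Z=O_p(n^{-1/5}M_*).$$

With probability tending to one, $|\log(\hat h/h_*)|\le n^{-1/3}$. Since $E|\xi|\le C$ on $J$, (3.2) gives $UCV(\hat h)-UCV(h_*)=O_p(n^{-1/3}M_*)$. Both differences are negligible compared with the tolerance $n^{-7/6}/\hat h$, which has order $n^{-1/6}M_*$. ∎

For the lower bounds, a subscript $j$ refers to the density $f_j$.

**Lemma 3.5.** Let $f_0,f_1\in\mathcal V$ satisfy $n\int(f_1-f_0)^2/f_0\le\Lambda$. Let $0<\epsilon\le1$ and $m,\delta_0,\delta_1>0$. Suppose that $S_0\le1-\delta_0$ and $S_1\ge1+\delta_1$ on $[e^{-\epsilon}m,e^\epsilon m]$, and that $A_0(m),A_1(m)\le\bar A$. Then every selector satisfies

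$$P_n(\hat h,f_1)\ge\frac{\epsilon\delta_1}{2\bar A}\qquad\text{or}\qquad P_n(\hat h,f_0)\ge\frac{e^{-\Lambda}\epsilon\delta_0}{4e\bar A}.$$

**Proof of Lemma 3.5.** By (2.3), $r_1(h)\ge\epsilon\delta_1/\bar A$ for $h>m$, and $r_0(h)\ge\epsilon\delta_0/(e\bar A)$ for $h\le m$. If $\Pr_1(\hat h>m)\ge1/2$, the first bound holds. Otherwise the Cauchy–Schwarz inequality gives

$$1/4\le{\Pr}_1(\hat h\le m)^2\le(1+\Lambda/n)^n\,{\Pr}_0(\hat h\le m),$$

and the second bound holds. ∎

**Proof of Theorem 3.3.** Put $\delta=n^{-1/9}$, $m=n^{-2/9}$ and $\sigma=n^{-5/18}$, so that $nm^5=(\sigma/m)^2=\delta$. Let

$$f_0=(1-w)\phi+w\phi_\sigma,\qquad f_1=f_0+w'(\phi_m-\phi),$$

where $\gamma nw^2=1-L_0\delta$ and $w'=L\delta n^{-1/2}$. The constants $L_0$ and $L$ are chosen below. For large $n$, $f_0\in\mathcal V_2$ and $f_1\in\mathcal V_3$.

Let $u\in[m/e,em]$. The pair of components $(\phi_\sigma,\phi_\sigma)$ contributes $1-L_0\delta+O(\delta)$ to both $S_0(u)$ and $S_1(u)$. Pairs involving $\phi$ contribute $O(nm^5+m^3)=O(\delta)$. The implied constants do not depend on $L_0$ or $L$. Fix $L_0$ so large that $S_0\le1-\delta$.

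The pairs formed by $\phi_\sigma$ and $\phi_m$ add at least $2nww'G(1/e)\ge cL\delta$ to $S_1$, and all contributions are nonnegative. So $S_1\ge1+c_1L\delta$ for all sufficiently large $L$, with $c_1$ absolute.

By (2.1), for $n$ large depending on $L$,

$$M_j(m)\le C\{(nm)^{-1}+m^4+w^2/\sigma+w'^2/m\}\le Cn^{-13/18}.$$

Thus $A_j(m)\le C_1n^{1/18}$, with $C_1$ absolute. Finally, $\int\phi_m^2/\phi=m^{-1}(2-m^2)^{-1/2}$, so

$$n\int(f_1-f_0)^2/f_0\le Cnw'^2/m=CL^2 .$$

Apply Lemma 3.5 with $\epsilon=1$, and note that $\delta n^{-1/18}=n^{-1/6}$. Choosing $L$ with $c_1L>2C_0C_1$ excludes the first alternative. The second is the assertion. ∎

**Proof of Theorem 3.1.** For $k\ge3$ and for $\mathcal V$, the upper bound is Theorem 3.2(1). The lower bound follows from Theorem 3.3 with $C_0=1$.

For the other lower bounds we use the following pairs.

- For $k=1$, let $\delta=n^{-1/2}$, $f_0=\phi$ and $f_1=\phi_{1-\delta}$.
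- For $k=2$, let $\delta=n^{-1/10}$ and $f_j=(1-w_j)\phi+w_j\phi_\sigma$, where $\sigma=n^{-1/5}$ and $w_j=n^{-1/2}(1+j\delta)$.

In both cases $n\int(f_1-f_0)^2/f_0\le C$ and $M_j(n^{-1/5})\le Cn^{-4/5}$. By (2.5), the optimal bandwidth $h_*$ of $f_0$ has order $n^{-1/5}$. By (2.4), $s_0\asymp1$ on $[h_*/2,2h_*]$.

Furthermore, $S_1-S_0\ge c\delta$ on $[h_*/2,h_*]$. For $k=1$ this follows from $S_1(u)=S_0\{u/(1-\delta)\}$, and for $k=2$ it follows from (2.5). Take $\epsilon$ to be a small multiple of $\delta$, and $m=e^{-2\epsilon}h_*$. Lemma 3.5 then applies with $\delta_0\asymp\delta_1\asymp\delta$ and $\bar A\le C$. It gives $\rho_n(\mathcal V_k)\ge c\delta^2$.

For the upper bound on $\mathcal V_1$, multiply the optimal bandwidth of $\phi$ by $(n^{-1}\sum X_i^2)^{1/2}$. This gives $\hat h=xh_*$ with $nx^2\sim\chi^2_n$. Since $s\le5S$, we have $|S(yh_*)-1|\le|y^5-1|$ for all $y>0$. By (2.1) and (2.3),

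$$r(xh_*)\le\tfrac43\{(x^4-1)/4+x^{-1}-1\},$$

which has mean $O(n^{-1})$. The upper bound on $\mathcal V_2$ is Theorem 4.1 below. ∎

## 4. The Case of Two Components

### 4-1. The Proposed Bandwidth Selector

By Theorems 3.2 and 3.3, cross-validation is not optimal on $\mathcal V_2$. We therefore test for a narrow component with weight of order $n^{-1/2}$, and fit it when it is found. Put

$$\psi(x)=2e^{-2x^2}-e^{-x^2/2},\qquad T(u)=n^{-1/2}\sum_i\psi(X_i/u),$$

$$g(y)=\int\psi\,\phi_y=(1/4+y^2)^{-1/2}-(1+y^2)^{-1/2}.$$

The function $g$ is decreasing, $g(0)=1$ and $g(y)\asymp(1+y)^{-3}$. Let $\hat\lambda$ be the median of the $|X_i|$ divided by the upper quartile of $\phi$. For a constant $a\in(0,1)$, let $\mathcal T$ be the event

$$T(\hat\lambda n^{-1/5})\ge a\quad\text{and}\quad T(\hat\lambda n^{-1/6})\le1/a .$$

On $\mathcal T$, let $\hat u$ be the smallest integer power of two with $T(\hat u)\ge a/4$. Solve

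$$\sqrt n\,\hat w\,g(\hat\sigma/u)=T(u),\qquad u=\hat u,\ 2\hat u,\tag{4.1}$$

for $\hat w,\hat\sigma>0$, and let $h^\circ$ be the root of

$$n\hat w^2G(h/\hat\sigma)+\tfrac34n(h/\hat\lambda)^5=1.\tag{4.2}$$

If $\mathcal T$ fails or (4.1) has no solution, put $h^\circ=\hat h_{UCV}$. The proposed selector is $\hat h_2=\max(h^\circ,|X|_{(6)})$, where $|X|_{(6)}$ is the sixth smallest of the $|X_i|$.

**Theorem 4.1.** For a sufficiently small absolute constant $a$, we have $\sup_{f\in\mathcal V_2}P_n(\hat h_2,f)\le Cn^{-1/5}$.

### 4-2. Proof

Write $f=(1-w)\phi_\lambda+w\phi_\sigma$ with $w\le1/2$, and put $\ell=\lambda n^{-1/5}$. We say that $f\in\mathcal D(D)$ if $D^{-1}\le\sqrt n\,w\le D$ and $\sigma\le D\ell$.

*Step 1. Cross-validation suffices outside some $\mathcal D(D_0)$.* Let $u\in J$. Since $S(u)\ge nG(u/\lambda)/4$, we have $u\le C\ell$. All terms of $S(u)$ other than $w^2G_n(u/\sigma)$ then have $\tau\ge u$. So $s(u)\ge c$ unless $\sigma<u$ and $1/4\le w^2G_n(u/\sigma)\le3/2$.

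In the exceptional case, $f\in\mathcal D(D_0)$ for an absolute constant $D_0$. By (3.3), (3.5) and Lemma 3.4, it follows that $P_n(\hat h_{UCV},f)\le Cn^{-1/5}$ for $f\notin\mathcal D(D_0)$.

*Step 2. A good event.* Let $F$ and $F_n$ be the true and empirical distribution functions of $|X_1|$. Let $\Omega$ be the event that

$$|F_n-F|\le C\{(F\log n/n)^{1/2}+\log n/n\}\quad\text{everywhere}.$$

Bernstein's inequality at the quantiles of orders $i/n$, together with monotonicity, gives $\Pr(\Omega^c)\le n^{-20}$ for a suitable $C$.

By (2.1) and Lemma 3.1(b), $r(h)\le Cn^{4/5}[1+\{hR(f)\}^{-1}]$. Also

$$\Pr(|X|_{(6)}\le y)\le n^6F(y)^6\le n^6\{2yR(f)\}^3 ,$$

so $E\{|X|_{(6)}R(f)\}^{-2}\le Cn^6$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(n^{-1})$ to the regret.

We have $F(u)\asymp\int\min(1,u/\sigma)\,dQ$. Since $\tau\ge\max(\sigma_1,\sigma_2)/\sqrt2$, (2.4) gives $1=S(h_*)\le CnF(h_*)^2$. Hence $|X|_{(6)}\le h_*$ on $\Omega$. As $r$ decreases on $(0,h_*]$, it follows that $r(\hat h_2)\le r(h^\circ)$ on $\Omega$.

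Put

$$\theta(u)=ET(u)=\sqrt n\,\{wg(\sigma/u)+(1-w)g(\lambda/u)\}.$$

Jensen's inequality gives $F(u)\le C\{\theta(u)/\sqrt n\}^{1/3}$, and concavity of $F$ gives $F(ux)\le(1+x)F(u)$. Moreover,

$$T(u)-\theta(u)=-\sqrt n\int_0^\infty\psi'(x)\,(F_n-F)(ux)\,dx .$$

Therefore, on $\Omega$,

$$|T(u)-\theta(u)|\le n^{-1/13}\{1+\theta(u)\}\quad\text{for all }u.\tag{4.3}$$

*Step 3. The test.* If $f\in\mathcal D(D)$ with $D$ fixed, then $\hat\lambda/\lambda-1=O(n^{-1/3})$ on $\Omega$. For $f\in\mathcal D(D_0)$ this gives $\theta(\hat\lambda n^{-1/5})\ge c$ and $\theta(\hat\lambda n^{-1/6})\le C$. By (4.3), we can fix $a$ so that $\Omega\subset\mathcal T$ for all such $f$.

Conversely, suppose that $\Omega\cap\mathcal T$ occurs. Then $\theta(\hat\lambda n^{-1/6})\le2/a$, which forces $\hat\lambda\le C\lambda$. So the component $\phi_\lambda$ contributes only $O(n^{-1/10})$ to $\theta(\hat\lambda n^{-1/5})$. With $y=\sigma n^{1/5}/\hat\lambda$, we obtain

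$$\sqrt n\,w\,g(y)\ge a/2,\qquad\sqrt n\,w\,g(yn^{-1/30})\le2/a .$$

Since $g(y)\asymp(1+y)^{-3}$, these inequalities imply $y\le C$ and $a/2\le\sqrt n\,w\le C$. Thus $f\in\mathcal D(D_1)$ for an absolute constant $D_1$.

Furthermore, for a small constant $c_2$, (4.3) gives $T(u)<a/4$ for $u\le c_2\sigma$. Since $g(1/4)>0.8$, it also gives $T(u)\ge a/4$ for $u\ge4\sigma$. Hence $c_2\sigma\le\hat u\le8\sigma$.

It remains to bound $E\{r(h^\circ);\Omega\cap\mathcal T\}$ for $f\in\mathcal D(D_1)$.

*Step 4. The fitted component.* Let $\Delta$ be the sum of $|T(u)-\sqrt n\,wg(\sigma/u)|$ over the boundedly many powers of two in $[c_2\sigma,16\sigma]$. At these points,

$$\operatorname{var}T(u)\le C(w+\sigma/\lambda),\qquad\sqrt n\,g(\lambda/u)\le C\sqrt n(\sigma/\lambda)^3\le C(\sigma/\lambda)^{1/2}.$$

Therefore

$$E\Delta^2\le C(\sigma/\lambda+n^{-1/2}).\tag{4.4}$$

By (4.3), $\Delta=o(1)$ uniformly on $\Omega$.

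Put $\alpha=(1/4+y^2)^{1/2}$ and $\beta=(1+y^2)^{1/2}$, so that $g=3/\{4\alpha\beta(\alpha+\beta)\}$. As functions of $\log y$, $\log\alpha$ and $\log\beta$ have positive second derivatives, and $\log(\alpha+\beta)$ is convex. So $g(y/2)/g(y)$ has a positive derivative. It follows that (4.1) has at most one solution. On $\Omega\cap\mathcal T$ it has one, and

$$|\hat w/w-1|+|\hat\sigma/\sigma-1|\le C\Delta .$$

Now $h^\circ\le2\ell$, and $xG'(x)$ is bounded. Comparing (4.2) with (2.5), we get

$$|S(h^\circ)-1|\le\eta:=C(\Delta+n^{-1/3})\le1/2 .$$

By (2.3) and Lemma 3.4,

$$r(h^\circ)\le\min\Big\{4\eta,\ \frac{\eta^2}{\inf_JAs}\Big\}.\tag{4.5}$$

*Step 5. Conclusion.* If $\sigma/\lambda\le n^{-1/2}$, then (4.4) and the first bound in (4.5) give a contribution $O(n^{-1/4})$.

Otherwise $E\eta^2\le C\sigma/\lambda=Cn^{-1/5}\sigma/\ell$. For $u\in J$ with $u\ge\sigma$, Lemma 3.4 and (2.4) give

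$$As\ge c\,\frac u\sigma\Big\{\Big(\frac\sigma u\Big)^2+\Big(\frac u\ell\Big)^5\Big\}\ge c\,\frac u\sigma\Big(\frac\sigma u\Big)^{12/7}\Big(\frac u\ell\Big)^{5/7}=c\Big(\frac\sigma\ell\Big)^{5/7}.$$

For $u\in J$ with $u<\sigma$, every $\tau$ is at least $u$. Then $As\ge c$, and the same bound holds because $\sigma\le D_1\ell$. The second bound in (4.5) now gives a contribution of at most

$$Cn^{-1/5}(\sigma/\ell)^{2/7}\le Cn^{-1/5}.$$

On $\Omega$, cross-validation is used only when $f\notin\mathcal D(D_0)$, and that case is covered by Step 1. This proves Theorem 4.1 and completes the proof of Theorem 3.1. ∎
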